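# Rounding Defeats Freivalds: Checking a Correctly Rounded Product Is as Hard as Computing the Exact One

Claude

*Autonomous unpublished manuscript*

**Abstract**—An exact matrix product can be checked in quadratic time. The loss of this shortcut in floating point is usually blamed on the order of the additions, and recent systems for verifiable inference remove that dependence by rounding each exact dot product once. We ask whether the shortcut then returns, and prove that in the algebraic model it does not. For randomized algebraic computation trees, checking a correctly rounded product has the same exponent $\omega$ as matrix multiplication. The lower bound holds even if the checker need only tell an arbitrarily accurate result from one with a grossly wrong entry. For almost every fixed $n\times n$ weight matrix, checking one rounded matrix–vector product costs as much as computing it, up to a constant factor and after unlimited preprocessing, whereas the exact product is checked in $O(n)$ operations. The cause is the exponents: when outputs share scales, checking costs an exact product with one output per scale.

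**Index Terms**—Verifiable machine learning, correct rounding, Freivalds' test, border rank, randomized lower bounds.

## I. Introduction

Verifiable inference relies on exact products being easier to check than to compute. For $n\times n$ matrices, Freivalds' test decides $C=AB$ in $O(n^2)$ operations [1]. A prover that holds $C$ proves it with $O(n^2)$ further operations [2], and a few wrong entries are repaired in nearly that time [3]. With fixed weights, a precomputed test checks a matrix–vector product in linear time [4].

Floating-point kernels lack these tools, and their results depend on the order of summation. Khodaiemehr, Bagheri and Feng [5] therefore prove the correctly rounded product $C=\mathsf{RN}(AB+b)$, which is an exact identity followed by one rounding per entry. Certunda [6] adopts the same semantics for audits. Yet the prover of [5] computes an exact integer product and commits to it, and the auditor of [6] repeats the computation.

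We ask whether this is avoidable. *Once the order of additions plays no role, does holding the rounded product help one to check it?*

It does not. A floating-point claim gives each entry its own exponent, and so its own tolerance. When these exponents drift apart, every test of a checker is decided by one leading term. On some accepting path the leading terms must depend on a third of the outputs. Differentiating that path recovers the outputs themselves, although the checker returns only one bit. Table I lists the consequences.

**TABLE I: Contributions.**

| task | exact product | rounded product | where |
|---|---|---|---|
| check, or locate one fault | $n^{2+o(1)}$ | at least $n^\omega/864$ | Theorem 1, Corollary 1 |
| prove, given the result | $O(n^2)$ | $\Omega(n^\omega)$ for both parties together | Corollary 2 |
| check one token, random fixed weights from $q$ values | $O(n)$ | $\Theta(n^2\log q/\log(nq))$ | Theorem 2 |
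| check with shared scales | – | a product with one output per scale | Theorem 3 |
| check in the formats of [5] | $O(n^2)$ | as hard as triangle detection | Proposition 2 |

The closest earlier result is Chen's [7], that *deterministic* verification of the *exact* product has exponent $\omega$. Randomness defeats that bound, and it does not defeat ours. The separation in Theorem 2 is unconditional. The one in Corollary 1 is $n^{9/4}$ against $n^2$ if $\omega=9/4$, as a preprint quoted in [7] announces [8]. No proof below uses that value.

*Scope and limitations.* (i) Theorems 1–3 concern algebraic algorithms that toss finitely many coins and, like Freivalds' test, work for operands of every precision. Some such condition is needed, since a tree can read operands from a finite format and look up the answer. (ii) Bit extraction and modular reduction are not unit-cost operations here, so the protocol of [5] is not itself in the model. Proposition 2 covers arbitrary algorithms and fixed formats, with weaker conclusions. (iii) The bounds are for worst-case inputs, which involve heavy cancellation. (iv) The hard instances use an addend or an identity block, so thin products such as attention scores are not covered. The longer proofs are in the supplementary material.

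## II. Preliminaries

A number is *dyadic* if it lies in $\mathbb Z[1/2]$, that is, if it is a binary floating-point number of some precision. $\mathsf{RN}_t$ rounds to nearest with $t\ge2$ significand bits and unbounded exponent. The finite formats of [5] are
$$\mathsf{Fl}(e_0,H)=\{\pm a2^{Q+e_0}:a,Q\in\mathbb Z,\ 0\le a<256,\ 0\le Q<H\}.$$
We write $\circ$ for the entrywise product and $\langle V,V'\rangle=\sum V_{ij}V'_{ij}$. Norms are Euclidean.

### A. Computation Trees and Border Rank

A *tree* is finite and has three kinds of node. An *operation* applies $+,-,\times$ or $\div$ to inputs, real constants or earlier results. A *test* branches on whether such a value is negative, zero or positive. A *leaf* gives the answer. A run that divides by zero rejects.

The *total cost* is the largest number of operations and tests on a path. The *nonscalar cost* omits additions, subtractions and multiplications by constants. A *randomized tree* is a finitely supported distribution on trees, and its cost is the largest in its support.

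$R(m,k,n)$ is the real tensor rank of the $m\times k$ by $k\times n$ product. Its complex *border rank* $\underline R(m,k,n)$ is the least $r$ for which the product is a limit of tensors of rank at most $r$. Border rank is subadditive, the tensors of border rank at most $r$ form a Zariski-closed set, and $\underline R(n,n,n)\ge n^\omega$ [9], [10].

### B. Standard Tools

**Lemma 1 (Reverse differentiation [11]).** *Let a path of nonscalar cost $T$ and total cost $T'$ test $g_1,\dots,g_r$, and let $\lambda_b\in\mathbb R$. The gradient of $\sum_b\lambda_b\log|g_b|$ is computed by a straight-line program with at most $3T$ nonscalar operations and $5T'$ operations in all. It divides only by the $g_b$ and by divisors of the path.*

*Proof.* Run the path. Give each value $a$ an adjoint $\bar a$, initially zero, and add $\lambda_b/g_b$ to that of $g_b$. Then visit the operations backwards. For $y=ab$, add $\bar yb$ to $\bar a$ and $\bar ya$ to $\bar b$. For $y=a/b$, add $z=\bar y/b$ to $\bar a$ and subtract $zy$ from $\bar b$. Linear operations need only linear updates. By the chain rule the adjoints of the inputs form the gradient. ∎

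**Lemma 2 (Quadratic parts [12]).** *Let a straight-line program with $L$ nonscalar operations read affine functions of $\xi$ and $s$ further polynomials in $\xi$. Suppose that no divisor vanishes at $\xi=0$. Then the quadratic Taylor parts of all results lie in the span of $L$ products of two linear forms and the quadratic parts of those $s$ polynomials.*

*Proof.* With subscripts for homogeneous parts, $y=ab$ gives $y_2=a_0b_2+b_0a_2+a_1b_1$, and $y=a/b$ gives $b_0y_2=a_2-y_0b_2-y_1b_1$. Each adds one product to the span. ∎

## III. Checkers

Fix a polynomial map $f:\mathbb R^N\to\mathbb R^M$ with dyadic coefficients. An *instance* consists of dyadic operands $x$, an addend $Z$ and a claim $C$. Its exact value is
$$v=f(x)+Z.$$
We use $f(X,Y)=XY$, and $f(x)=Wx$ for a fixed $W$. The addend can be absorbed into a plain product:
$$XY+Z=\begin{pmatrix}X&Z\end{pmatrix}\begin{pmatrix}Y\\ I\end{pmatrix}.\tag{1}$$

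We prove the lower bounds for a much easier task than checking the rounding.

**Definition 1 (Accurate and faulty instances).** Fix $0<\eta<1$ and $K\ge2$. Let every $C_i$ be a power of two with $C_i\le\eta$. The instance is *accurate* if all ratios $v_i/C_i$ lie in $(1,1+\eta)$. It is *faulty* if one ratio lies in $(K,K+1)$ and all others lie in $(1,1+\eta)$.

**Definition 2 (Checker).** A *checker with advantage $\gamma>0$* is a finite family of randomized trees, indexed by *advice* strings, such that for some $\pi$:

- every accurate instance is accepted with probability at least $\pi+\gamma$ under some advice;
- every faulty instance is accepted with probability at most $\pi$ under every advice.

Each path may also contain up to $s$ free *hint* nodes. A hint node returns $h(x)$ for an arbitrary polynomial $h$ attached to it. The cost of the checker is the largest in the family. Unless stated otherwise, $\gamma=1/3$ and $s=0$.

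Advice models any bounded number of untrusted bits, such as the binary64 accumulators of a kernel. Hints model exact entries, partial sums and checksums. None of our bounds depends on $\eta$, on $K$ or on the length of the advice.

**Proposition 1.** *For either choice of $f$, let a randomized tree solve one of the following tasks on all dyadic inputs with error at most $1/3$. Then there is a checker with the same nonscalar cost, and with total cost larger by $O(N+M)$.*

*(a) Decide whether $C=\mathsf{RN}_t(v)$, for a claim $C$ with $t$-bit entries.*

*(b) Given such a claim with at most one wrong entry, name that entry or report that there is none.*

*(c) Decide whether $C$ is the correct rounding of $v$ into $\mathsf{Fl}(e_0,H)$.*

*(d) Decide whether all entries of $v$ are positive.*

*Proof.* Let $K=2$. For (a) and (b) take $\eta=2^{-t}$. An accurate claim is then correctly rounded, and a faulty one has exactly one wrong entry.

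For (c) let $\tau=2^{e_0-1}$ and $\eta=\min(\tau,1/2)$. Negating $X$ (or $x$) and replacing $Z$ by $\tau+2C-Z$ changes the exact value to $\tau+2C-v$. On an accurate instance all its entries lie in $(\tau,\tau+\eta)$ and round to $2^{e_0}$. On a faulty instance one lies below $\tau$. Submit the claim whose entries all equal $2^{e_0}$. For (d) make the same substitution with $\tau=0$ and $\eta=1/2$. ∎

## IV. Recovering Values from a Verdict

Consider a checker that compares $g=\sum_iv_i/C_i$ with a threshold. Then $C_i\,\partial g/\partial C_i=-v_i/C_i$, so the gradient of this one test contains every output. In a limit, every checker behaves like this.

**Lemma 3 (Extraction).** *Let a checker have advantage $\gamma$, nonscalar cost $T$, total cost $T'$ and $s$ hints. There are a set $S$ of $\lceil\gamma M\rceil$ output indices, a point $(x^*,u^*)$, positive integers $w_1,\dots,w_M$, and straight-line programs $\Pi_\varepsilon(x,Z)$ with outputs indexed by $S$, such that the following hold for small $\varepsilon>0$ and $D=\operatorname{diag}(\varepsilon^{w_i})$.*

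1. *The programs differ only in their constants. Each has at most $s$ hints and $3T$ nonscalar operations. It consists of at most $5T'$ operations, followed by one affine combination of two results per output. No divisor vanishes at $(x^*,Du^*-f(x^*))$.*
2. *The function $G(x,u,\varepsilon)=\Pi_\varepsilon(x,Du-f(x))$ extends analytically to a neighbourhood of $(x^*,u^*,0)$, and*
$$G_i(x,u,0)=(u_i-u_i^*)\,p_i(x,u),\qquad p_i(x^*,u^*)\ne0\quad(i\in S).\tag{2}$$

*Proof outline.* Put $C_i=\varepsilon^{w_i}$ and $u_i=v_i/C_i$. By averaging, one accepting path detects a fault at each index of $S$, so the leading terms of its tests depend on each $u_i$ with $i\in S$. Apply Lemma 1 with generic $\lambda$, and combine the derivatives in $Z_i$ and $C_i$. Section S-I.A gives the details. ∎

Put $L_\varepsilon=\partial_uG(x^*,u^*,\varepsilon)\,D^{-1}$. By (2), $\partial_uG(x^*,u^*,\varepsilon)$ tends to a matrix of full row rank, and $D^{-1}$ shortens no vector. Also $G(x,u^*,0)=0$ for all $x$ near $x^*$. Hence there is $\kappa>0$ such that, for small $\varepsilon$ and all row vectors $\mu\in\mathbb R^S$,
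$$\|\mu L_\varepsilon\|\ge\kappa\|\mu\|,\qquad \partial_xG(x^*,u^*,\varepsilon)\to0,\qquad \partial_x^2G(x^*,u^*,\varepsilon)\to0.\tag{3}$$
Section V uses the second derivatives of $\Pi_\varepsilon$, and Section VI uses the first.

## V. Matrix Products

The extraction yields many linear combinations of the entries of $XY$, with no control over which ones. Symmetry turns them into a block of the product.

**Lemma 4 (Subspaces of outputs).** *Let $\theta>0$, and let $V_1,\dots,V_d\in\mathbb C^{m\times n}$ be linearly independent, with $d\ge2\theta mn$. If $(X,Y)\mapsto(\langle V_a,XY\rangle)_{a\le d}$ has border rank at most $r$, then $\underline R(\lceil\theta m\rceil,k,\lceil\theta n\rceil)\le r$.*

*Proof.* The hypothesis depends only on the span of the $V_a$. The $d$-dimensional subspaces that satisfy it form a non-empty closed subvariety of the Grassmannian. It is invariant under $V\mapsto PVQ^{\mathsf T}$ for invertible $P,Q$, because
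$$\langle PVQ^{\mathsf T},XY\rangle=\langle V,(P^{\mathsf T}X)(YQ)\rangle.$$
By Borel's theorem, a connected solvable algebraic group acting on a non-empty projective variety has a fixed point [13]. So one of these subspaces is stable under all upper triangular $P,Q$.

Stability under diagonal matrices makes it a span of matrix units. Triangular stability makes their set of positions closed under decreasing either index. If $(\lceil\theta m\rceil,\lceil\theta n\rceil)$ were missing, more than $(1-\theta)^2mn$ positions would be missing, and $d<2\theta mn$. The subspace therefore contains the whole leading block. ∎

**Theorem 1.** *Let a checker for the $m\times k$ by $k\times n$ product have advantage $\gamma$, nonscalar cost $T$ and $s<\gamma mn$ hints. With $\theta=\frac12(\gamma-\frac{s}{mn})$,*
$$\underline R(m,k,n)\le6\lceil1/\theta\rceil^2\,T.$$
*In particular, $T\ge\underline R(m,k,n)/216$ for $\gamma=1/3$ and $s=0$.*

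*Proof.* Let $\xi=(\xi_X,\xi_Y)$. Feed the program of Lemma 3 the affine inputs
$$x=x^*+\xi,\qquad Z=Du^*-X^*Y^*-X^*\xi_Y-\xi_XY^*.$$
Then $u=D^{-1}(XY+Z)=u^*+D^{-1}(\xi_X\xi_Y)$, where $m\times n$ matrices are read as vectors. For $\mu\in\mathbb R^S$, the quadratic part of $\mu\Pi_\varepsilon$ is therefore
$$\langle\mu L_\varepsilon,\xi_X\xi_Y\rangle+\tfrac12\,\mu\,\partial_x^2G(x^*,u^*,\varepsilon)[\xi,\xi].\tag{4}$$

By Lemma 2 there are $3T$ products of linear forms whose span contains (4) for all $\mu$ in a subspace of dimension $d=|S|-s\ge2\theta mn$. By (3), $\mu\mapsto\mu L_\varepsilon$ is injective. Choose $\mu_1,\dots,\mu_d$ in that subspace so that the $V_a=\mu_aL_\varepsilon$ are orthonormal. Then $\|\mu_a\|\le1/\kappa$, and for these vectors the second term of (4) tends to zero.

Keep only the terms that are bilinear in $\xi_X$ and $\xi_Y$. Each product of linear forms becomes a sum of two rank-one forms. Thus $(\langle V_a,\xi_X\xi_Y\rangle)_{a\le d}$ is within $o(1)$ of a tensor of rank at most $6T$. Along a sequence $\varepsilon\to0$ the $V_a$ converge to an orthonormal family, whose tensor has border rank at most $6T$.

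Lemma 4 gives $\underline R(\lceil\theta m\rceil,k,\lceil\theta n\rceil)\le6T$. Finally, $\lceil1/\theta\rceil^2$ such blocks cover the product. ∎

**Remark 1.** The threshold on hints is sharp. A checker that asks for $s$ random entries of $XY$ and tests $v_i<2C_i$ on them has advantage $s/(mn)$. Its cost is $O(s)$ for every $k$.

**Corollary 1 (Exponent of checking).** *Let $n$ be even and $v=AB$ for $n\times n$ matrices, with no addend. Each task of Proposition 1 needs nonscalar cost at least $n^\omega/864$. Tasks (c) and (d) have exponent exactly $\omega$, in nonscalar and in total cost.*

*Proof.* Apply (1) with $X,Z$ of size $n\times\frac n2$ and $Y$ of size $\frac n2\times\frac n2$. Fill the remaining columns of $B$ and of the claim with zeros for (a) and (b), and with copies of the first column for (c) and (d). Then
$$n^\omega\le\underline R(n,n,n)\le4\underline R(n,n/2,n/2)\le864\,T.$$
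Conversely, (c) and (d) need one exact product and $O(n^2)$ comparisons. ∎

**Corollary 2 (Provers).** *Consider an interactive proof for (a), (c) or (d) with completeness and soundness errors at most $1/3$, whose parties are randomized trees that exchange real numbers. Give the prover the instance, including the claim, together with any bounded advice and $s<mn/3$ hints. The sum of the two nonscalar costs obeys the bound of Theorem 1 with $\gamma=1/3$.*

*Proof.* Run the honest prover against the verifier as one randomized tree. On a false statement, that prover with any advice is one particular cheating prover. The substitutions of Proposition 1 now give a checker. ∎

Sending the exact product, as [5] does in committed form, lets the verifier use Freivalds' test. In this model, then, computing that product is optimal in the exponent.

## VI. Fixed Weights

In inference the weights are known in advance, so the checker may depend on $W$ arbitrarily. For exact claims it stores $r^{\mathsf T}W$ for a random $r\in\{0,1\}^n$ and tests $(r^{\mathsf T}W)x+r^{\mathsf T}(Z-C)=0$ in $O(k+n)$ operations [4].

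**Lemma 5 (Grid points, after [14]).** *Let $\psi=(\psi_1,\dots,\psi_\nu)/\psi_0$, where the $\psi_j$ are polynomials of degree at most $\delta\ge1$ in $L$ real variables and $\psi_0\ne0$. Let $\Lambda\subset\mathbb R$ have $q$ elements. The closure of the image of $\psi$ contains at most $(\nu q\delta)^L$ points of $\Lambda^\nu$.*

*Proof.* For each such point $a$, let $\chi_a$ be its Lagrange polynomial on $\Lambda^\nu$, of degree $\nu(q-1)$. The $\chi_a$ are linearly independent on the closure, hence on the image. So the $\psi_0^{\nu(q-1)}\chi_a(\psi)$ are linearly independent polynomials of degree less than $\nu q\delta$ in $L$ variables. ∎

**Theorem 2.** *Let $k,n\ge2$, let $\Lambda$ be a set of $q\ge2$ dyadic numbers, and let $W$ be uniform in $\Lambda^{n\times k}$. Except with probability $q^{-kn/6}$, every checker for $f(x)=Wx$ has total cost greater than*
$$\frac{kn\log q}{270\log(knq)}-\frac n5.$$

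*Proof outline.* The Jacobian of $\Pi_\varepsilon$ is computed by a small linear circuit. In the limit, its coefficients determine a third of the rows of $W$ from the other rows. Lemma 5 bounds the number of matrices that can arise in this way. Section S-I.B gives the details. ∎

The set $\Lambda$ can be, for example, the finite bf16 numbers or $\{-1,0,1\}$. For $k=n$ the bound is tight up to a constant factor, by the classical table method [15]. If $q\le n$, cut $x$ into blocks of $\lfloor\log_qn\rfloor$ entries, tabulate all $\Lambda$-combinations of each block in $O(n)$ operations, and add one table entry per block and output. If $q>n$, multiply directly. Either way $Wx$ costs $O(n^2\log q/\log(nq))$ operations.

## VII. Shared Exponents and Fixed Formats

*Shared exponents.* Divide the output into $a\times b$ tiles, and put $m'=m/a$ and $n'=n/b$. Each tile comes with a scale $\Delta>0$, which is part of the input. A *tile tester with gap $\Gamma\ge1$* is a randomized tree with error at most $1/3$ for the following task. It accepts if $|v_{ij}-C_{ij}|\le\Delta$ throughout every tile, and rejects if $|v_{ij}-C_{ij}|>\Gamma\Delta$ somewhere.

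**Theorem 3.** *Every tile tester, whatever its gap, has nonscalar cost at least $\underline R(m',k,n')/216$. For $\Gamma\ge ab$ there is one of nonscalar cost at most $12R(m',k,n')$. It uses four $m'\times k$ by $k\times n'$ products and $O(mk+kn+mn)$ other operations.*

*Proof.* For the lower bound, take an $m'\times n'$ instance of Definition 1 with $K=\Gamma+1$. Insert zero rows and columns so that each entry has a tile to itself, and let its claim be the scale of that tile. Accurate instances must be accepted and faulty ones rejected, so Theorem 1 applies.

For the upper bound, let $\Sigma_1$ add the rows of each band of tiles with independent random signs, and let $\Sigma_2$ do the same for columns. Compute
$$\Sigma_1(v-C)\Sigma_2=(\Sigma_1X)(Y\Sigma_2)+\Sigma_1(Z-C)\Sigma_2,$$
and accept if each entry is at most $ab\Delta$ in absolute value. A claim within tolerance always passes.

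For real $y,e$, one of $|y\pm e|$ is at least $|e|$. Apply this to the column sign and then to the row sign of an entry whose error exceeds $\Gamma\Delta$. The test rejects with probability at least $1/4$, so four repetitions suffice. Each has nonscalar cost $R(m',k,n')+2m'n'\le3R(m',k,n')$. ∎

With one tile this is Freivalds' test with a tolerance, as in [16]. With one scale per entry it is recomputation.

*Fixed formats.* A weaker form of the obstruction holds for arbitrary algorithms. Let $\beta$ be a power of two with $\beta^2>2^8n$. Let the operand format contain $1$ and $\beta$, and let the output format contain $1$ and $\beta^2$. This needs $H=O(\log n)$. The 48-exponent windows of [5] suffice for $n<2^{46}$: take $\mathsf{Fl}(-12,48)$, $\mathsf{Fl}(0,48)$ and $\beta=2^{27}$.

**Proposition 2.** *In these formats:*

*(a) Triangle detection on $n$ vertices reduces in time $O(n^2)$ to checking one correctly rounded $n\times2n$ by $2n\times n$ product.*

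*(b) Let a randomized procedure compress any $(k+n)\times n$ weight matrix $B$ into an $r$-bit key. Suppose that each fixed claim $C=\mathsf{RN}(yB)$, for a row vector $y$, can be decided from the key without $B$, with error at most $1/3$. Then $r>kn/13$.*

*Proof.* Every number in $[\beta^2,\beta^2+n]$ rounds to $\beta^2$, and no positive integer rounds to zero.

(a) Let $E$ be the adjacency matrix and $\bar E$ its entrywise complement. Put
$$A=\begin{pmatrix}E&\beta\bar E\end{pmatrix},\qquad B=\begin{pmatrix}E\\ \beta I\end{pmatrix},\qquad C=\beta^2\bar E.$$
Then $AB=E^2+\beta^2\bar E$. The claim is correct exactly when $E^2$ vanishes on every edge, that is, when there is no triangle.

(b) Take the same $B$ with $E$ uniform in $\{0,1\}^{k\times n}$. For $y=(e_l,\beta(\mathbf 1-e_j))$, the claim $C=\beta^2(\mathbf 1-e_j)$ holds exactly when $E_{lj}=0$. By Fano's inequality, the key has mutual information at least $1-h_2(1/3)>1/13$ with each bit of $E$, where $h_2$ is the binary entropy. These bits are independent, so $r>kn/13$. ∎

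## VIII. Related Work

Bürgisser, Karpinski and Lickteig [17] studied randomized algebraic tests and raised the verification of real matrix products. Chen [7] settled the deterministic exact case, also by reverse differentiation and extraction of mixed second derivatives. That proof works with the equalities on an accepting path. Ours works with its strict inequalities, which allows two-sided error, advice and a gap.

Taking leading terms along infinitesimals, and averaging to find one tree that sees many facets, is the method of Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [18]. Grigoriev [19] combined it with derivatives and the degree bound for arrangements and polyhedra. The step that is new, as far as we know, is to differentiate with respect to the claimed scales and thereby recover the outputs.

Borel-fixed subspaces are an established tool for border rank [20]. Proposition 2 adapts the relation between Boolean product verification and triangles [21], and the standard bound for random access codes [22]. We know of no earlier lower bound for randomized checking of rounded products.

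## IX. Conclusion

Correct rounding makes a floating-point product canonical, but it does not make the product easier to check than to compute. In the algebraic model a checker, or a prover and verifier together, must pay for an exact product with one output per independent exponent. Three questions remain open: the cost of checking thin products without an addend, the cost of tile testing with small gaps, and a tight reduction from matrix multiplication for fixed formats on a word RAM.

## References

[1] R. Freivalds, "Probabilistic machines can use less running time," *IFIP Congress*, 1977.

[2] J. Thaler, "Time-optimal interactive proofs for circuit evaluation," *CRYPTO*, 2013.

[3] L. Gąsieniec, C. Levcopoulos, A. Lingas, R. Pagh, and T. Tokuyama, "Efficiently correcting matrix products," arXiv:1602.00435.

[4] F. Tramèr and D. Boneh, "Slalom: Fast, verifiable and private execution of neural networks in trusted hardware," *ICLR*, 2019.

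[5] H. Khodaiemehr, K. Bagheri, and C. Feng, "Ziv meets sumcheck: Zero-knowledge proofs of floating-point LLM inference," arXiv:2611.29188.

[6] Y. Zhang et al., "Certunda: Certified rounding for bit-identical LLM inference across independent implementations," arXiv:2612.12468.

[7] X. Chen, "Deterministic verification and computation of real matrix products have the same arithmetic exponent," arXiv:2611.34814.

[8] OpenAI, "The matrix multiplication exponent is nine fourths," preprint, Nov. 2026, as quoted in [7].

[9] D. Bini, "Relations between exact and approximate bilinear algorithms. Applications," *Calcolo*, 1980.

[10] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

[11] W. Baur and V. Strassen, "The complexity of partial derivatives," *Theoret. Comput. Sci.*, 1983.

[12] V. Strassen, "Vermeidung von Divisionen," *J. Reine Angew. Math.*, 1973.

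[13] A. Borel, *Linear Algebraic Groups*, 2nd ed. Springer, 1991, Theorem 10.4.

[14] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, 2001.

[15] J. E. Savage, "An algorithm for the computation of linear forms," *SIAM J. Comput.*, 1974.

[16] H. Ji, M. Mascagni, and Y. Li, "Gaussian variant of Freivalds' algorithm for efficient and reliable matrix product verification," arXiv:1705.10449.

[17] P. Bürgisser, M. Karpinski, and T. Lickteig, "On randomized algebraic test complexity," technical report, 1992.

[18] D. Grigoriev, M. Karpinski, F. Meyer auf der Heide, and R. Smolensky, "A lower bound for randomized algebraic decision trees," *STOC*, 1996.

[19] D. Grigoriev, "Randomized complexity lower bounds," *STOC*, 1998.

[20] J. M. Landsberg and M. Michałek, "On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry," *SIAM J. Appl. Algebra Geom.*, 2017.

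[21] V. Vassilevska Williams and R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *J. ACM*, 2018.

[22] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, "Dense quantum coding and quantum finite automata," *J. ACM*, 2002.

---

# Supplementary Material

## S-I. Proofs

### A. Proof of Lemma 3

*Leading terms.* Introduce vectors of indeterminates $c,u$ and substitute
$$C=c,\qquad Z=c\circ u-f(x),\tag{S1}$$
so that $v_i/C_i=u_i$. Evaluate every tree of the checker formally, replacing a division by the zero function with a rejecting leaf. Write each non-zero value as a quotient of two polynomials in $(x,u,c)$, and let $\mathcal F$ be the finite list of these polynomials.

Choose $w_i=\delta^i$ for an integer $\delta\ge2$ that exceeds all degrees in $\mathcal F$. Distinct exponent vectors $\alpha$ of $c$ occurring in $\mathcal F$ then have distinct weights $\langle w,\alpha\rangle$. Factoring out the term of least weight writes each $F\in\mathcal F$ as
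$$F=c^{\alpha_F}P_F(x,u)\Bigl(1+\sum_\alpha c^{\alpha}Q_{F,\alpha}(x,u)\Bigr).\tag{S2}$$
Here $P_F$ is a non-zero polynomial and each $Q_{F,\alpha}$ has denominator $P_F$. The finite sum runs over $\alpha\in\mathbb Z^M$ with $\langle w,\alpha\rangle\ge1$. For a value $g=F/F'$ put $\alpha_g=\alpha_F-\alpha_{F'}$ and $P_g=P_F/P_{F'}$.

Let $\Omega$ be the set of $(x,u)$ at which no $P_F$ vanishes. Fix a point of $\Omega$ and put $c_i=\varepsilon^{w_i}$. Every bracket in (S2) tends to $1$ as $\varepsilon\to0$. For small $\varepsilon$, therefore, no $F$ vanishes, actual runs agree with the formal evaluation, and each non-zero $g$ has the sign of $P_g(x,u)$.

*One path that detects many faults.* Choose dyadic $x^\circ$, $u^\circ\in(1,1+\eta)^M$ and $\zeta\in(K,K+1)$. Let $u^{(i)}$ be $u^\circ$ with coordinate $i$ replaced by $\zeta$. We require $(x^\circ,u^\circ)$ and all $(x^\circ,u^{(i)})$ to lie in $\Omega$. This excludes the zeros of finitely many non-zero polynomials in $(x^\circ,u^\circ,\zeta)$, so it is possible because dyadic points are dense.

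Fix a power of two $\varepsilon\le\eta$ that is small enough for the sign rule at these $M+1$ points. By (S1), the first point gives an accurate instance and the others give faulty ones. Use the advice of the accurate instance. For each $i$, a random tree accepts that instance and rejects the $i$-th faulty one with probability at least $\gamma$. By averaging, one tree does so for all $i$ in a set $S$ of size $\lceil\gamma M\rceil$.

Let $g_1,\dots,g_r$ be the formally non-zero values tested on its accepting path, and write $P_b=P_{g_b}$. For $i\in S$, the faulty run leaves this path. It cannot do so at a division or at a test of the zero function. So some $P_b$ has opposite signs at $(x^\circ,u^\circ)$ and $(x^\circ,u^{(i)})$, and $\partial P_b/\partial u_i$ is not identically zero. Hence, for every $i\in S$,
$$p_i=\sum_b\lambda_b\,\frac{\partial P_b/\partial u_i}{P_b}$$
is a non-zero rational function of $(\lambda,x,u)$. Fix $\lambda\in\mathbb R^r$ and $(x^*,u^*)\in\Omega$ at which all these $p_i$ are non-zero. From here on the path serves only as a straight-line program, and $\varepsilon$ varies again.

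*Differentiation.* Let $\Phi=\sum_b\lambda_b\log|g_b|$, as a function of $(x,Z,C)$. Let $\hat\Phi(x,u,c)$ be its image under (S1). By (S2),
$$\hat\Phi=\sum_ia_i\log c_i+\sum_b\lambda_b\log|P_b(x,u)|+\rho(x,u,c),$$
where $a=\sum_b\lambda_b\alpha_{g_b}$ and $\rho$ is a linear combination of logarithms of brackets from (S2). With subscripts for partial derivatives, the chain rule gives
$$\begin{aligned}
c_i\Phi_{Z_i}&=\hat\Phi_{u_i}=p_i+\rho_{u_i},\\
u_ic_i\Phi_{Z_i}+c_i\Phi_{C_i}&=c_i\hat\Phi_{c_i}=a_i+c_i\rho_{c_i}.
\end{aligned}$$
Consequently
$$a_i-c_i\Phi_{C_i}-u_i^*c_i\Phi_{Z_i}=(u_i-u_i^*)(p_i+\rho_{u_i})-c_i\rho_{c_i}.\tag{S3}$$

*The program.* $\Pi_\varepsilon$ fixes every $C_i$ to the constant $c_i=\varepsilon^{w_i}$ and outputs the left side of (S3) for $i\in S$. It computes $\Phi_{Z_i}$ and $\Phi_{C_i}$ by Lemma 1. Hints depend only on $x$, so they are treated as further inputs in that lemma. This gives the counts in part 1. No divisor vanishes at the base point for small $\varepsilon$, because $(x^*,u^*)\in\Omega$.

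Under $c_i=\varepsilon^{w_i}$, every $c^\alpha$ in a bracket becomes a positive integer power of $\varepsilon$. The operator $c_i\,\partial/\partial c_i$ only multiplies $c^\alpha$ by $\alpha_i$. Thus $\rho_{u_i}$ and $c_i\rho_{c_i}$ become rational functions of $(x,u,\varepsilon)$ that are regular near $(x^*,u^*,0)$ and vanish at $\varepsilon=0$. The right side of (S3) now gives part 2. ∎

### B. Proof of Theorem 2

Put $d=\lceil n/3\rceil$ and
$$\ell=\Bigl\lfloor\frac{kn\log q}{54\log(knq)}\Bigr\rfloor.$$
Call $W$ *easy* if it has a checker whose total cost $T'$ satisfies $5T'+n\le\ell$. Every checker for any other $W$ obeys the stated bound. We may assume $\ell\ge n$, since otherwise no matrix is easy.

*A linear circuit.* Let $W$ be easy and apply Lemma 3. Since $\Pi_\varepsilon(x,Z)=G(x,D^{-1}(Wx+Z),\varepsilon)$, its Jacobian in $(x,Z)$ at the base point is $(L'_\varepsilon\mid L_\varepsilon)$, where by (3)
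$$L'_\varepsilon=L_\varepsilon W+E_\varepsilon,\qquad E_\varepsilon\to0.$$
The differential of each operation, and of each final affine combination, is a linear combination of two earlier differentials. So the Jacobian is computed by a circuit of $\ell$ gates of the form $\sigma y+\sigma'y'$, padded so that the last $d$ gates are its outputs.

The wiring does not depend on $\varepsilon$, and there are at most $(k+n+\ell)^{2\ell}$ wirings. For a fixed wiring, the entries of the Jacobian are polynomials of degree at most $\ell$ in the $2\ell$ gate coefficients.

*Recovering rows.* By (3), $L_\varepsilon$ has rank $d$. Choose a set $S'$ of $d$ columns whose submatrix $U$ has the largest absolute determinant, and let $U'$ consist of the other columns. Pass to a sequence $\varepsilon\to0$ along which $S'$ is constant.

By Cramer's rule, all entries of $U^{-1}L_\varepsilon$ lie in $[-1,1]$. By (3), each row of $U^{-1}$ then has norm at most $\sqrt n/\kappa$. Let $W_{S'}$ be the rows of $W$ indexed by $S'$, and let $W'$ be the others. Since $L_\varepsilon W=UW_{S'}+U'W'$,
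$$U^{-1}(L'_\varepsilon-U'W')=W_{S'}+U^{-1}E_\varepsilon\longrightarrow W_{S'}.\tag{S4}$$

*Counting.* Fix the wiring, $S'$ and $W'$, with $\det U$ not identically zero in the gate coefficients. The left side of (S4) is then a fixed rational map of these $2\ell$ coefficients. Its numerators and its common denominator $\det U$ have degree at most $d\ell$. By Lemma 5 with $\nu=dk$, at most $(n^2kq\ell)^{2\ell}$ of the $q^{dk}$ values of $W_{S'}$ lie in the closure of its image.

Since $W_{S'}$ is uniform given $W'$, a union bound over $S'$ and the wiring gives
$$\Pr[W\text{ is easy}]\le2^n\bigl((k+n+\ell)\,n^2kq\,\ell\bigr)^{2\ell}q^{-kn/3}.$$
From $n\le\ell\le kn$ and $k,n,q\ge2$ we get
$$2^n\le(knq)^\ell,\qquad k+n+\ell\le knq,\qquad n^2kq\le(knq)^2,\qquad \ell\le knq.$$
The probability is therefore at most $(knq)^{9\ell}q^{-kn/3}\le q^{-kn/6}$. ∎
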